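\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,hyperref}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Global Optimization of Utility-based Shortfall Risk\\ with Non-convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

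\begin{document}
\maketitle

\begin{abstract}
We study global minimization of utility-based shortfall risk (UBSR) from $n$ samples, when the gain is concave in the decision but the loss function need not be convex. The objective is then non-convex in general, and its empirical version need not converge uniformly in high dimension. We prove that, for every smooth loss function whose slope is bounded above and away from zero, the global minimum can nevertheless be approached at the rate $n^{-1/2}$. The bound has no dependence on the dimension and no logarithmic factor, and it allows unbounded gains. Without smoothness, we show that a modulus of non-convexity determines the minimax rate up to logarithmic factors, jointly in the sample size and the dimension. For moduli of power type we obtain the dimension-free rate up to constants, and every exponent between $1/3$ and $1/2$ occurs. These rates are attained by restarting a stochastic gradient method with random weights on the same data and selecting one of the outputs.
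\end{abstract}

\section{Introduction}
Utility-based shortfall risk (UBSR) \cite{FS,Weber} is the least amount of cash that brings the expected loss of a position below a threshold. Its appeal is that the decision maker chooses the loss function $l$. Convex choices give convex risk measures, but S-shaped preferences and smoothed versions of Value-at-Risk (VaR) call for a non-convex $l$.

Gupte, Prashanth and Bhat \cite{GPB} develop UBSR estimation and optimization without assuming that $l$ is convex, and three of the six loss functions in their portfolio experiments are non-convex. For a convex objective they report a sample complexity of order $\epsilon^{-4}$. For a non-convex objective their guarantee concerns stationarity, and so it does not compare the risk of the output with the risk of the best decision. We ask how many samples such a comparison requires.

The usual tools do not answer this question, even when the gain $F(\theta,\xi)$ is concave in the decision $\theta\in\R^d$. Dimension-free guarantees based on regret or stability use convexity of the objective. Uniform convergence does not need convexity, but it can require a number of samples proportional to $d$, already for linear $l$ \cite{Feldman}.

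\paragraph{Our contributions.}
We assume that $F$ is concave in $\theta$ and that the slopes of $l$ are bounded above and away from zero.

First, we show that a smooth loss function can be globally optimized with expected excess risk $O(n^{-1/2})$ in any dimension (Theorem~\ref{thm:smooth}). This is the rate of risk-neutral stochastic convex optimization.

Second, we define a modulus $\omega$ that measures the failure of Jensen's inequality for $l$. For every non-convex $l$ and all $d\ge400$, we show that the minimax excess risk equals
\begin{equation}\label{eq:rate}
r(n,d)\triangleq\frac1{\sqrt n}+\max_{1\le k\le d}\min\Big\{\omega(1/k),\sqrt{k\,\omega(1/k)/n}\Big\}
\end{equation}
up to a factor of order $\log n$, where $k$ ranges over real numbers (Theorem~\ref{thm:general}). In the cases listed in Table~\ref{tab:rates}, the upper and lower bounds agree up to constants.

Finally, we show that for these loss functions our algorithm also has the optimal exponent in its number of gradient evaluations (Proposition~\ref{prop:online}). This number is exponential, so the results concern data efficiency and not running time. In the online setting of \cite{GPB}, each evaluation consumes a new sample. A smooth non-convex loss therefore needs $\exp(\Omega(1/\epsilon))$ samples online, against $\Theta(\epsilon^{-2})$ offline.

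\begin{table}[ht]
\centering
\caption{Dimension-free complexity of global UBSR minimization for non-convex $l$.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Loss function & $\omega(v)$ & Minimax excess risk & Evaluations for accuracy $\epsilon$\\
\midrule
Smooth & $v$ & $n^{-1/2}$ & $\exp(\Theta(\epsilon^{-1}))$\\
Power type, $\frac12<p<1$ & $v^p$ & $n^{-p/(1+p)}$ & $\exp(\Theta(\epsilon^{-1/p}))$\\
Concave kink & $\sqrt v$ & $n^{-1/3}$ & $\exp(\Theta(\epsilon^{-2}))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
UBSR estimation is studied in \cite{DW,HZ}, and non-asymptotic optimization in \cite{Hegde,GPB}. Related gradient methods exist for optimized certainty equivalents \cite{GPB2} and for distributionally robust objectives \cite{Levy}. The finite-sample global guarantees in these works require a convex objective.

For linear predictors with a non-convex Lipschitz loss, Zhang et al.\ \cite{ZLWJ} reach the global optimum by random restarts, in time exponential in $\epsilon^{-2}\log(1/\epsilon)$. Uniform convergence is dimension-free in their setting, so the statistical question considered here does not arise. The works \cite{MBM,FSS} use uniform convergence of gradients, and obtain global guarantees for models with a favorable landscape. We assume neither property.

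The closest results concern empirical risk minimization for convex problems. Uniform convergence fails there \cite{SSSS,Feldman}, and our lower bound adapts Feldman's construction with randomly penalized caps \cite{Feldman}. Carmon, Livni and Yehudayoff \cite{CLY} prove that $\tilde O(d/\epsilon+1/\epsilon^2)$ samples suffice for empirical risk minimization. They linearize at the optimum and use the non-negativity of the Bregman divergence. We use this idea too. Without convexity a single linearization is not enough, and our main task is to construct a hierarchy of them.

We also use offset Rademacher averages \cite{LRS} and information-theoretic chaining \cite{RZ,AAV}. Lemma~\ref{lem:partition} is an elementary relative of the measure decompositions in \cite{Eldan,EM}. The passage to a proximal point in Lemma~\ref{lem:prox} is in the spirit of \cite{DD}. The eigenvalue count in Proposition~\ref{prop:smooth} is modeled on generic chaining for ellipsoids \cite{Talagrand}, although our ellipsoid changes along the chain.

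\paragraph{Organization of the paper.}
Section~\ref{sec:setup} formulates the problem and defines $\omega$. Section~\ref{sec:estimation} analyzes sample average approximation (SAA) over a list of decisions and contains the main argument. Section~\ref{sec:opt} constructs a suitable list and derives the upper and lower bounds. Section~\ref{sec:conclusions} discusses what remains open.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $\Pi_\Theta$ is the projection onto $\Theta$, and $x^+=\max\{x,0\}$. Logarithms are natural, $H$ is Shannon entropy, and $\KL$ is relative entropy. A random sign is uniform on $\{-1,1\}$. The positive constants $C,c$ may change from line to line. They depend only on the slope bound $b$ below, and also on $S$ when $l$ is assumed to be $S$-semiconvex. The constants $c_l,C_l$, and those implicit in $\asymp$, may depend on $l$. None depends on $n$ or $d$. We often omit the argument $\xi$.

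\section{UBSR with a Non-convex Loss Function}\label{sec:setup}
\subsection{Problem formulation}
Write $f=-F$. The objective is
\[
\SR(\theta)\triangleq\inf\{t\in\R:\E\, l(f(\theta,\xi)-t)\le\lambda\},\qquad\theta\in\Theta .
\]
The following assumptions hold throughout.

\begin{assumption}\label{as:l}
We have $l(0)=\lambda=0$, and there is $b\in(0,1]$ such that $b(y-x)\le l(y)-l(x)\le y-x$ whenever $x<y$.
\end{assumption}

\begin{assumption}\label{as:f}
The set $\Theta$ is a compact convex subset of the unit ball of $\R^d$ and contains $0$. Each $f(\cdot,\xi)$ is convex on $\Theta$ and continuously differentiable on a neighborhood of it. With $g(\xi)\triangleq\nabla f(0,\xi)$,
\[
\Var f(0,\xi)\le1,\qquad\E\|g(\xi)\|^2\le1,\qquad\sup_{\theta\in\Theta}\|\nabla f(\theta,\xi)-g(\xi)\|\le1\quad\text{a.s.}
\]
\end{assumption}

The values $0$ and $1$ are normalizations, obtained by translating and rescaling $\theta$, $f$ and $l$. Up to this normalization, Assumption~\ref{as:f} holds for every concave gain that satisfies the smoothness and moment assumptions of \cite{GPB}. It also holds for differentiable, uniformly Lipschitz concave gains of finite variance. If $F$ is bounded, Assumption~\ref{as:l} is needed only on a compact interval, and then it covers the arctangent approximation of VaR used in \cite{GPB}.

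Let $\theta_*$ minimize $\SR$ and put $t_*=\SR(\theta_*)$. An offline algorithm receives $n$ i.i.d.\ functions $f(\cdot,\xi_i)$ and returns $\hat\theta\in\Theta$. Taking $\Theta$ to be the unit ball, we define
\[
\MM(n,d)\triangleq\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\,\SR(\hat\theta)-t_* ,
\]
where $l$ is fixed and the instances satisfy Assumption~\ref{as:f}. Our upper bounds hold for every admissible $\Theta$.

For an integrable $Y$, let $\rho(Y)$ be the unique root of $t\mapsto\E\,l(Y-t)$, so that $\SR(\theta)=\rho(f(\theta,\xi))$. By Assumption~\ref{as:l},
\begin{equation}\label{eq:root}
\E\,l(Y-t)=\alpha\,(\rho(Y)-t)\quad\text{for some }\alpha=\alpha(Y,t)\in[b,1].
\end{equation}
It follows that
\begin{equation}\label{eq:rho}
|\rho(Y')-\rho(Y)|\le\E|Y'-Y|/b,\qquad \rho(Y')-\rho(Y)\ge b\,\E[Y'-Y]\ \text{ if }Y'\ge Y .
\end{equation}
The analysis uses the function $L(\theta)\triangleq\E\,l(f(\theta,\xi)-t_*)$. It is $2$-Lipschitz, vanishes at $\theta_*$, and satisfies
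\begin{equation}\label{eq:L}
0\le b\,(\SR(\theta)-t_*)\le L(\theta)\le4 .
\end{equation}
We decompose $f(\theta)=f(0)+\ip g\theta+h(\theta)$. On $\Theta$, the function $h$ is convex, with $0\le h\le1$ and $\|\nabla h\|\le1$. The functions $f$ and $h$ have the same Bregman divergence,
\[
B(y,\theta)\triangleq h(y)-h(\theta)-\ip{\nabla h(\theta)}{y-\theta}\in[0,3].
\]
The $L_2$ norm of $f(\theta)-\E f(0)$ is at most $3$, so \eqref{eq:rho} gives $|t_*-\E f(0)|\le3/b$. Hence, for all $\theta\in\Theta$,
\begin{equation}\label{eq:moments}
\E(f(\theta)-t_*)^2\le C,\qquad\E\|\nabla f(\theta)\|^2\le4 .
\end{equation}

\subsection{A modulus of non-convexity}
\begin{definition}
Let $\Gamma(x,y)\triangleq l(x)-\frac12\big(l(x+y)+l(x-y)\big)$. For $v\ge0$, define
\[
\omega(v)\triangleq\sup\{\E\,\Gamma(X,Y):\ \E X^2\le1,\ \E Y^2\le v\},
\]
where $(X,Y)$ ranges over finitely supported random pairs.
\end{definition}

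The function $\omega$ is increasing, and mixing two pairs shows that it is concave. Since $\Gamma(x,y)\le|y|/2$, we have $0\le\omega(v)\le\sqrt v/2$. Placing mass $(1+x^2+y^2/v)^{-1}$ at $(x,y)$ and the rest at $(0,0)$ gives
\begin{equation}\label{eq:twopoint}
\Gamma(x,y)\le\omega(v)\,(1+x^2+y^2/v),\qquad v>0.
\end{equation}
In particular, $\omega\equiv0$ if and only if $l$ is convex. In the following examples, $v\in(0,1]$.

\begin{enumerate}
\item \emph{Smooth losses.} Call $l$ \emph{$S$-semiconvex} if $l(x)+Sx^2/2$ is convex. This holds if $l'$ is $S$-Lipschitz. It is equivalent to $\Gamma(x,y)\le Sy^2/2$, and hence, by \eqref{eq:twopoint} with $v\to0$, to $\omega(v)\le Sv/2$ for all $v$. If such an $l$ is not convex, then $\omega(v)\asymp v$ by concavity.
\item \emph{Concave kinks.} For $l(x)=\min\{x,x/2\}$ we have $\Gamma(0,y)=|y|/4$, so $\omega(v)\asymp\sqrt v$.
\item \emph{Power type.} Let $\frac12<p<1$ and $l'(x)=1-\frac12\min\{1,(x^+)^{2p-1}\}$. Then $\Gamma(x,y)\le|y|^{2p}$ everywhere and $\Gamma(0,y)=|y|^{2p}/(8p)$ for $|y|\le1$. Thus $\omega(v)\asymp v^p$.
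\end{enumerate}

The next lemma replaces the supporting lines of a convex function by approximate supporting parabolas. Its maximum argument is the classical one for approximately midpoint convex functions \cite{NN}.

\begin{lemma}\label{lem:support}
Let $0<v\le1$ and $\delta>0$ satisfy $\omega(v)\le\delta$. There is a Borel function $s:\R\to[0,1]$ such that, for all $x,z\in\R$,
\[
l(x+z)\ge l(x)+s(x)z-18\delta(1+2x^2)-4\delta z^2/v .
\]
\end{lemma}
\begin{proof}
Fix $x$, and put $A=1+2x^2$ and $\phi(z)=l(x+z)+4\delta z^2/v$. The function $\phi$ is continuous and superlinear. A supporting line of its convex envelope at $0$ therefore touches $\phi$ at points $z_1\le0\le z_2$, which may coincide. Let $\psi\ge0$ be $\phi$ minus this line. By \eqref{eq:twopoint} and $v\le1$,
\[
\psi(z)-\tfrac12\big(\psi(z+y)+\psi(z-y)\big)\le\delta(A+2z^2-3y^2).
\]
First take $z=(z_1+z_2)/2$ and $y=(z_2-z_1)/2$. The left side is non-negative and $|z|\le y$, so $y^2\le A$. Hence $z^2\le4A$ throughout $[z_1,z_2]$. Next let $z$ maximize $\psi$ on this interval, and let $y$ be its distance to the nearer endpoint. The left side is at least $\psi(z)/2$, so $\psi(0)\le\psi(z)\le18\delta A$.

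This proves the inequality with $s(x)$ equal to the slope of the line. Since $l$ is increasing and $1$-Lipschitz, the inequality remains true when the slope is clipped to $[0,1]$. The smallest admissible slope in $[0,1]$ is lower semicontinuous in $x$, and hence Borel.
\end{proof}

\section{Estimation of UBSR over a List of Decisions}\label{sec:estimation}
Let $\SR_n(\theta)$ be the UBSR of the empirical law of $f(\theta,\xi_1),\dots,f(\theta,\xi_n)$. For a list of $e^K$ decisions, a union bound suggests that minimizing $\SR_n$ has error $\sqrt{K/n}$. We show that, for a smooth loss and a list containing a nearly optimal decision, the error is only $1/\sqrt n+K/n$. This allows lists of size $e^{\sqrt n}$.

\subsection{Reduction to a chaining bound}
Let $\sigma_1,\dots,\sigma_n$ be independent random signs, and write $R_nu=\frac1n\sum_i\sigma_iu(\xi_i)$. For a non-empty compact $\Lambda\subseteq\Theta$, define
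\[
\cR(\Lambda)\triangleq\E\max_{\theta\in\Lambda}\big[R_nh(\theta)-L(\theta)/4\big].
\]

\begin{lemma}\label{lem:saa}
If $\hat\theta$ minimizes $\SR_n$ over a fixed set $\Lambda$, then
\[
\E L(\hat\theta)\le C\big(\min_\Lambda L+n^{-1/2}\big)+4\cR(\Lambda).
\]
\end{lemma}
\begin{proof}
Let $L_n$ be the empirical version of $L$, with the same $t_*$, and let $\theta'$ minimize $L$ over $\Lambda$. Applying \eqref{eq:root} to the empirical law gives
\[
L_n(\hat\theta)\le(\SR_n(\hat\theta)-t_*)^+\le(\SR_n(\theta')-t_*)^+\le L_n(\theta')^+/b .
\]
By \eqref{eq:moments}, $\E L_n(\theta')^+\le L(\theta')+C/\sqrt n$. Also $L(\hat\theta)/2\le L_n(\hat\theta)+\max_\Lambda(L/2-L_n)$. Symmetrization and the contraction inequality \eqref{eq:contraction} yield
\begin{align*}
\E\max_\Lambda\big[(L-L_n)-L/2\big]
&\le2\E\max_{\theta\in\Lambda}\big[R_n\,l(f(\theta)-t_*)-L(\theta)/4\big]\\
&\le2\E\max_{\theta\in\Lambda}\big[R_n(\ip g\theta+h(\theta))-L(\theta)/4\big]
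\le\frac2{\sqrt n}+2\cR(\Lambda).\qedhere
\end{align*}
\end{proof}

For the rest of this section, $\Lambda$ is finite and $K=2^m\ge\log|\Lambda|$ for an integer $m\ge1$. Let $\vartheta$ be the random maximizer in the definition of $\cR(\Lambda)$, and put $\Delta=\E L(\vartheta)$. The symbol $\xi$ denotes a fresh sample, independent of $\vartheta$. A \emph{partition} is a deterministic partition of the support of $\vartheta$. We identify it with the random cell containing $\vartheta$.

\begin{lemma}\label{lem:chain}
Let $\cP_0,\dots,\cP_m$ be successively finer partitions, with $\cP_0$ trivial. Suppose that, for some $W\ge1$,
\begin{equation}\label{eq:budgets}
\sum_{j=1}^m2^{-j}H(\cP_j)\le C,\qquad
\sum_{j=0}^m2^j\,\E\Var\big(h(\vartheta,\xi)\mid\cP_j,\xi\big)\le C(W+K\Delta).
\end{equation}
Then $\cR(\Lambda)\le C\big(K/n+\sqrt{W/n}\big)$.
\end{lemma}
\begin{proof}
Let $\cP_{m+1}$ consist of singletons, so that $H(\cP_{m+1})\le K$. Put $u_j(\cdot)=\E[h(\vartheta,\cdot)\mid\cP_j]$. Then $\E R_nu_0=0$ and $u_{m+1}=h(\vartheta,\cdot)$. The increment $u_{j+1}-u_j$ is determined by $\cP_{j+1}$ and bounded by $1$. Its mean square is at most the $j$th expected variance in \eqref{eq:budgets}. Apply Lemma~\ref{lem:entropy} to this increment with parameter $\beta2^j/K$, where $0<\beta\le1$. Summing over $j$ gives
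\[
\E R_nh(\vartheta)\le\frac{C'K}{n\beta}+C'\beta\Big(\frac WK+\Delta\Big)
\]
for a constant $C'\ge1$. Take $\beta=\min\{1/(4C'),K/\sqrt{nW}\}$ and subtract $\Delta/4$.
\end{proof}

\subsection{Construction of the partitions}
The unit ball cannot be divided into a dimension-free number of cells of small diameter. It is enough for us that each cell has small fluctuations in every fixed direction.

\begin{lemma}\label{lem:partition}
Let $X$ be a random vector on a finite probability space. There is a partition $\cP$ of that space such that, with $a=\E[X\mid\cP]$, we have $H(\cP)\le\E\|a-\E X\|^2$ and, for every unit vector $u$,
\[
\E[\ip u{X-a}^2\mid\cP]\le6,\qquad\E[\ip u{X-a}^4\mid\cP]\le11 .
\]
\end{lemma}
\begin{proof}
Choose $\cP$ to minimize $H(\cP)+\E\|X-\E[X\mid\cP]\|^2$. Comparison with the trivial partition gives the entropy bound.

Fix a cell and $\tau>0$, and suppose that the event $\ip u{X-a}\ge\tau$ has conditional probability $\pi>0$. Splitting the cell along this event reduces its conditional mean squared error by at least $\pi\tau^2$. It adds conditional entropy at most $\pi\log(e/\pi)$. Minimality forces $\pi\le e^{1-\tau^2}$. The same holds for $-u$, and integration bounds the two moments by $2e$ and $4e$.
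\end{proof}

Let $T=T(\vartheta)$ be a point of $\Theta$, to be specified. We start from the trivial partition $\cP_0$. Given $\cP_{j-1}$, we choose a positive semidefinite matrix $\Sigma_{j-1}$ that is constant on each cell, and put
\[
M_j=2^jI+4^j\Sigma_{j-1}.
\]
Applying Lemma~\ref{lem:partition} to $M_j^{1/2}T$ within each cell defines $\cP_j$. Write
\[
a_j=\E[T\mid\cP_j],\qquad D_j=a_j-a_{j-1},\qquad\Omega_j=\mathrm{Cov}(T\mid\cP_j).
\]
Then $\Omega_0\preceq I$ and, for $j\ge1$ and all $u\in\R^d$,
\begin{equation}\label{eq:cells}
\Omega_j\preceq6M_j^{-1}\preceq6\cdot2^{-j}I,\qquad
\E[\ip u{T-a_j}^4\mid\cP_j]\le11\cdot4^{-j}\|u\|^4 .
\end{equation}
Moreover, $H(\cP_j)-H(\cP_{j-1})\le\E\ip{D_j}{M_jD_j}$. Since $(a_j)$ is a martingale in the unit ball, $\sum_j\E\|D_j\|^2\le1$. Therefore
\begin{equation}\label{eq:entropy}
\sum_{j=1}^m2^{-j}H(\cP_j)\le2+2\sum_{j=1}^m2^j\,\E\ip{D_j}{\Sigma_{j-1}D_j}.
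\end{equation}

We next compare the variance within cells with its linearization. Define
\begin{align*}
V_j&\triangleq\E\ip g{T-a_j}^2+\E\Var\big(h(T,\xi)\mid\cP_j,\xi\big),\\
q_j&\triangleq\E\ip g{T-a_j}^2+\E\ip{\nabla h(a_j)}{T-a_j}^2 .
\end{align*}
The comparison rests on global optimality. If $h$ were far from affine on a cell of nearly optimal points, then the mean of the cell would have risk below $t_*$.

\begin{lemma}\label{lem:variance}
For every $j$, we have $V_j\le C\big(q_j+\omega(q_j)+\E L(T)\big)$.
\end{lemma}
\begin{proof}
Put $Z=\ip{\nabla f(a_j)}{T-a_j}$. Then $\E[Z\mid\cP_j,\xi]=0$ and $\E Z^2\le2q_j\le4$. Since $f(T)=f(a_j)+Z+B(T,a_j)$ and $B\ge0$,
\[
l(f(T)-t_*)\ge l(f(a_j)-t_*+Z)+b\,B(T,a_j).
\]
Apply Lemma~\ref{lem:support} with $v=q_j/2$, take expectations using \eqref{eq:moments}, and let $\delta\downarrow\omega(v)$. We obtain
\[
\E L(T)\ge\E L(a_j)-C\omega(q_j)+b\,\E B(T,a_j),
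\]
which is immediate if $q_j=0$. As $L(a_j)\ge0$, this bounds $\E B(T,a_j)$ by $C(\omega(q_j)+\E L(T))$. Finally, $B^2\le3B$ gives
\[
V_j\le\E\ip g{T-a_j}^2+\E\big(h(T)-h(a_j)\big)^2\le2q_j+6\,\E B(T,a_j).\qedhere
\]
\end{proof}

\subsection{Error bound for a general loss function}
\begin{proposition}\label{prop:general}
Let $W_K=\sum_{j=0}^m\big(1+2^j\omega(2^{-j})\big)$. Then
\[
\cR(\Lambda)\le C\big(K/n+\sqrt{W_K/n}\big),\qquad W_K\le(m+1)\big(1+K\omega(1/K)\big).
\]
\end{proposition}
\begin{proof}
Take $T=\vartheta$ and $\Sigma_j=0$. The first condition in \eqref{eq:budgets} follows from \eqref{eq:entropy}. By \eqref{eq:cells}, $q_j\le12\cdot2^{-j}$. Lemma~\ref{lem:variance} and concavity of $\omega$ then give $V_j\le C(2^{-j}+\omega(2^{-j})+\Delta)$, which implies the second condition with $W=W_K$. Lemma~\ref{lem:chain} applies. The bound on $W_K$ holds because $k\omega(1/k)$ is increasing in $k$.
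\end{proof}

\subsection{Error bound for a smooth loss function}
For a smooth loss, each of the $m+1$ levels contributes a constant to $W_K$, which costs a factor $\sqrt{\log K}$. To remove this factor, we replace the gradients $\nabla h(a_j)$ by a martingale, so that all levels draw on one second-moment bound. We first move each decision to a nearby point whose tangent plane is accurate at all scales. Define the pseudometric $\nu$ by
\[
\nu(y,\theta)^2\triangleq\E\ip g{y-\theta}^2+\E\big(h(y)-h(\theta)\big)^2 .
\]

\begin{lemma}\label{lem:prox}
Suppose $l$ is continuously differentiable and $S$-semiconvex. For each $\theta\in\Theta$ there is $T=T(\theta)\in\Theta$ such that $L(T)\le L(\theta)$, $\nu(T,\theta)^2\le4L(\theta)/b$, and
\[
\E B(y,T)\le C\big(L(y)+L(\theta)+\nu(y,T)^2\big)\qquad\text{for all }y\in\Theta .
\]
\end{lemma}
\begin{proof}
Let $T$ minimize $L(\cdot)+\frac b4\nu(\cdot,\theta)^2$ over $\Theta$. Comparison with $\theta$ and $L\ge0$ give the first two claims. Assumption~\ref{as:f} permits differentiation under the expectation, so first-order optimality reads
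\begin{align*}
0\le{}&\E\big[l'(f(T)-t_*)\ip{\nabla f(T)}{y-T}\big]\\
&+\tfrac b2\,\E\big[\ip g{T-\theta}\ip g{y-T}+(h(T)-h(\theta))\ip{\nabla h(T)}{y-T}\big].
\end{align*}
Substitute $\ip{\nabla h(T)}{y-T}=h(y)-h(T)-B(y,T)$, and likewise for $f$. The coefficient of $-B(y,T)$ is $l'(f(T)-t_*)+\frac b2(h(T)-h(\theta))$, which is at least $b/2$. Using the Cauchy--Schwarz inequality and then semiconvexity, we get
\begin{align*}
\tfrac b2\,\E B(y,T)&\le\E\big[l'(f(T)-t_*)(f(y)-f(T))\big]+\tfrac b2\,\nu(T,\theta)\,\nu(y,T)\\
&\le L(y)-L(T)+S\,\nu(y,T)^2+L(\theta)+\tfrac b4\,\nu(y,T)^2 .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:smooth}
If $l$ is $S$-semiconvex, then $\cR(\Lambda)\le C\big(K/n+1/\sqrt n\big)$.
\end{proposition}
\begin{proof}
We may assume that $l$ is continuously differentiable. Indeed, averaging $l$ over $[x-\eta,x+\eta]$ and adding $\eta$ preserves the slope bounds and semiconvexity. With $t_*$ held fixed, it increases $L$ by between $0$ and $2\eta$. Lemmas~\ref{lem:chain}--\ref{lem:prox} use the choice of $t_*$ only through $L\ge0$ and \eqref{eq:moments}, so we can let $\eta\to0$ at the end.

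Take $T=T(\vartheta)$ from Lemma~\ref{lem:prox}, and construct the partitions with
\[
G_j(\xi)=\E[\nabla h(T,\xi)\mid\cP_j,\xi],\qquad
\Sigma_j=\E\big[gg^\top+G_jG_j^\top\mid\cP_j\big].
\]
Here $(G_j)$ is a martingale with $\|G_j\|\le1$. Thus $\gamma_j\triangleq\E\|G_j-G_{j-1}\|^2$ satisfies $\sum_j\gamma_j\le1$. Also $\tr\Sigma_j\le2$ and $\E[\Sigma_j\mid\cP_{j-1}]\succeq\Sigma_{j-1}$. Put $U_j=\E\tr(\Sigma_{j-1}\Omega_j)$.

\medskip\noindent\textbf{Step 1.} (The bound $\sum_{j=1}^m2^jU_j\le C$.)
Let $N_j$ be the number of eigenvalues of $\Sigma_{j-1}$ that exceed $2^{-j}$. Define
\[
\Phi_j(\Sigma)=\max_{0\preceq P\preceq I}\tr\big(P(\Sigma-2^{-j}I)\big).
\]
This is the sum of $(\mu-2^{-j})^+$ over the eigenvalues $\mu$ of $\Sigma$. It is convex and increasing in $\Sigma$, so Jensen's inequality gives
\[
2^{-j-1}\E N_j\le\E\Phi_{j+1}(\Sigma_{j-1})-\E\Phi_j(\Sigma_{j-1})\le\E\Phi_{j+1}(\Sigma_j)-\E\Phi_j(\Sigma_{j-1}).
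\]
The right side telescopes, and hence $\sum_j2^{-j}\E N_j\le4$.

For $1\le j<m$, the law of total covariance gives
\[
U_j=\E\ip{D_{j+1}}{\Sigma_{j-1}D_{j+1}}+\E\tr(\Sigma_{j-1}\Omega_{j+1}).
\]
Expand the first term in an eigenbasis of $\Sigma_{j-1}$. The eigenvalues at most $2^{-j}$ contribute at most $2^{-j}\E\|D_{j+1}\|^2$ in total. For any other eigenvalue $\mu$, with unit eigenvector $u$, \eqref{eq:cells} gives
\[
\mu\,\E[\ip u{D_{j+1}}^2\mid\cP_j]\le\mu\ip u{\Omega_ju}\le6\cdot4^{-j}.
\]
In the second term, write $G_{j-1}=G_j+(G_{j-1}-G_j)$ and use $(x+y)^2\le\frac32x^2+3y^2$. By \eqref{eq:cells}, this term is at most $\frac32U_{j+1}+9\cdot2^{-j}\gamma_j$. Altogether,
\[
2^jU_j\le\tfrac34\,2^{j+1}U_{j+1}+\E\|D_{j+1}\|^2+6\cdot2^{-j}\E N_j+9\gamma_j .
\]
Since $2^mU_m\le12$, summing over $j$ proves the bound.

\medskip\noindent\textbf{Step 2.} (The entropy condition.)
For $j\ge2$, writing $G_{j-1}=G_{j-2}+(G_{j-1}-G_{j-2})$ gives
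\[
\E\ip{D_j}{\Sigma_{j-1}D_j}\le\E\tr(\Sigma_{j-1}\Omega_{j-1})\le2U_{j-1}+24\cdot2^{-j}\gamma_{j-1}.
\]
For $j=1$ the left side is at most $2$. Step 1 and \eqref{eq:entropy} now give the first condition in \eqref{eq:budgets}.

\medskip\noindent\textbf{Step 3.} (The variance condition.)
Average the tangent planes of $h$ over a cell: for a fixed $y\in\Theta$, let
\[
A_j(y,\xi)=\E\big[h(T,\xi)+\ip{\nabla h(T,\xi)}{y-T}\mid\cP_j,\xi\big].
\]
The function $e_j=h-A_j$ is convex and non-negative in $y$, with gradient $\nabla h-G_j$. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $\cP_j$, and put $T'=T(\vartheta')$. Then $\E\,\nu(T,T')^2=2V_j$, so Lemma~\ref{lem:prox} gives
\begin{equation}\label{eq:minorant}
\E\,e_j(T)=\E B(T,T')\le C(\Delta+V_j).
\end{equation}

For $j\ge1$, let $Z=\ip{\nabla h(a_j)-G_{j-1}}{T-a_j}$. Convexity and non-negativity of $e_{j-1}$ give $Z\le e_{j-1}(T)$. Since $\E Z=0$, \eqref{eq:minorant} implies
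\[
\E|Z|=2\E Z^+\le C(\Delta+V_{j-1}).
\]
On the other hand, $\E Z^4\le C4^{-j}$ by \eqref{eq:cells}. We have $q_j\le2U_j+2\E Z^2$, and $Z^2\le\tau|Z|+Z^4/\tau^2$ for every $\tau\in(0,1]$. Lemma~\ref{lem:variance} and $\omega(v)\le Sv/2$ therefore yield
\[
V_j\le C\big(U_j+\Delta+\tau V_{j-1}+\tau^{-2}4^{-j}\big).
\]
Fix $\tau$ so that $C\tau\le1/4$. Then
\[
2^jV_j\le\tfrac12\,2^{j-1}V_{j-1}+C\big(2^jU_j+2^j\Delta+2^{-j}\big).
\]
Summing, and using Step 1 and $V_0\le2$, we obtain $\sum_{j=0}^m2^jV_j\le C(1+K\Delta)$. Finally,
\[
\E\Var(h(\vartheta,\xi)\mid\cP_j,\xi)\le2V_j+2\E\,\nu(T,\vartheta)^2\le2V_j+8\Delta/b .
\]
Thus \eqref{eq:budgets} holds with $W=1$, and Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\section{UBSR Optimization}\label{sec:opt}
\subsection{SG algorithm with random weights}
It remains to produce a short list that contains a nearly optimal decision. For $0<\delta\le1$, put
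\[
k(\delta)\triangleq\min\{k\ge1:\omega(1/k)\le\delta\},\qquad\kappa(\delta)\triangleq k(\delta)+\log(1/\delta).
\]
Let $s_\delta$ be the function from Lemma~\ref{lem:support} for $v=1/k(\delta)$. Algorithm~\ref{alg:run} is a stochastic gradient (SG) method. As in the gradient formula of \cite{GPB}, it weights each sample gradient by a slope of the loss. We add a standard normal variable to this weight, so the exploration takes place only along observed gradients.

\begin{algorithm}[ht]
\caption{One run with random weights}\label{alg:run}
\begin{algorithmic}[1]
\REQUIRE $\delta\in\{1,\frac12,\frac14,\dots\}$ and a block of samples $\xi_0,\dots,\xi_N$, where $N=\delta^{-2}$
\STATE draw $t\sim\mathcal N(f(0,\xi_0),1)$ and set $\theta_1=0$
\FOR{$i=1,\dots,N$}
\STATE draw $\zeta_i\sim\mathcal N(0,1)$
\STATE $\theta_{i+1}\leftarrow\Pi_\Theta\big(\theta_i-\delta\,[s_\delta(f(\theta_i,\xi_i)-t)+\zeta_i]\,\nabla f(\theta_i,\xi_i)\big)$
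\ENDFOR
\RETURN $\theta_{\rm out}$, drawn uniformly from $\theta_1,\dots,\theta_N$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:run}
There is $C_1=C_1(b)\ge4$ such that, with probability at least $7/8$ over the block,
\[
\PP\big(L(\theta_{\rm out})\le C_1\delta\mid\xi_0,\dots,\xi_N\big)\ge e^{-C_1\kappa(\delta)}.
\]
\end{lemma}
\begin{proof}
We tilt the internal randomness towards $\theta_*$ and bound the relative entropy of the tilt. Write $k=k(\delta)$ and
\[
x_i=f(\theta_i,\xi_i)-t,\qquad s_i=s_\delta(x_i),\qquad z_i=\ip{\nabla f(\theta_i,\xi_i)}{\theta_i-\theta_*}.
\]
Let $\psi_i$ be $4\delta kz_i$ clipped to $[-1,1]$, so that $\psi_iz_i=\min\{4\delta kz_i^2,|z_i|\}$. Define a law $\Q$ as follows. The samples keep their law, $t\sim\mathcal N(t_*,\delta^2)$ is independent of them, and $\zeta_i$ equals $2\psi_i$ plus a fresh standard normal variable. Under $\Q$, the pair $(\theta_i,t)$ is independent of $\xi_i$.

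Convexity of $f$ gives $f(\theta_*,\xi_i)-t\ge x_i-z_i$. We combine Lemma~\ref{lem:support} with the bound $l(x-z)\ge l(x)-sz-|z|$, which holds for every $s\in[0,1]$. Since $l$ is increasing, we obtain
\[
(s_i+2\psi_i)z_i\ge l(x_i)-l(f(\theta_*,\xi_i)-t)+\psi_iz_i-18\delta(1+2x_i^2).
\]
As $\E_\Q(t-t_*)^2=\delta^2$, taking expectations and using \eqref{eq:moments} gives
\[
\E_\Q[(s_i+2\psi_i)z_i]\ge\E_\Q[L(\theta_i)+\psi_iz_i]-C\delta .
\]
The projection is non-expansive and $|s_i+2\psi_i|\le3$, so
\[
\E_\Q\|\theta_{i+1}-\theta_*\|^2\le\E_\Q\|\theta_i-\theta_*\|^2-2\delta\,\E_\Q[(s_i+2\psi_i)z_i]+40\delta^2 .
\]
Summing over the $N=\delta^{-2}$ steps yields
\begin{equation}\label{eq:tilted}
\E_\Q L(\theta_{\rm out})+\frac1N\sum_{i=1}^N\E_\Q[\psi_iz_i]\le C\delta .
\end{equation}
Both terms on the left are non-negative.

Let $\mathcal K$ be the relative entropy of $\Q$ with respect to $\PP$, conditionally on the block. By the chain rule, the inequality $\psi_i^2\le4\delta k\psi_iz_i$, and \eqref{eq:tilted},
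\[
\E\mathcal K\le\log(1/\delta)+\tfrac12\E(f(0,\xi_0)-t_*)^2+2\sum_{i=1}^N\E_\Q\psi_i^2\le C\kappa(\delta).
\]
By Markov's inequality, with probability at least $7/8$ the block satisfies both $\mathcal K\le16C\kappa(\delta)$ and $\E_\Q[L(\theta_{\rm out})\mid\text{block}]\le16C\delta$. For such a block, the event $L(\theta_{\rm out})\le32C\delta$ has conditional $\Q$-probability at least $1/2$. Inequality \eqref{eq:dpi} gives the claim.
\end{proof}

Algorithm~\ref{alg:main} repeats these runs on shared data. Write $r(n)=r(n,\infty)$. We may assume $r(n)\le1/2$, since otherwise \eqref{eq:L} shows that any output satisfies the upper bounds below. The blocks in line 3 exist because $(J-j+1)(4^j+1)\le2\cdot4^J\le n$.

\begin{algorithm}[ht]
\caption{Restart and select}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE two independent samples, each of size $n$
\STATE choose the integer $J\ge0$ such that $\delta=2^{-J}$ lies in $[2r(n),4r(n))$, and set $\Lambda=\emptyset$
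\FOR{$j=0,\dots,J$}
\STATE take $J-j+1$ disjoint blocks of size $4^j+1$ from the first sample
\STATE on each block, make $\lceil3e^{C_1\kappa(\delta)}\rceil$ independent runs of Algorithm~\ref{alg:run} with step $2^{-j}$
\STATE add all outputs to $\Lambda$
\ENDFOR
\RETURN a minimizer $\hat\theta$ over $\Lambda$ of $\SR_n$, computed from the second sample
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
In Algorithm~\ref{alg:main}, we have $k(\delta)\le n\delta$, $\ \log|\Lambda|\le C\kappa(\delta)\le Cn\delta$, and $\E\min_\Lambda L\le C\delta$.
\end{lemma}
\begin{proof}
Put $k=n\delta\ge1$. If $\omega(1/k)>\delta$, then both entries of the minimum in \eqref{eq:rate} exceed $\delta$, which contradicts $\delta\ge r(n)$. Hence $k(\delta)\le n\delta$. Also $\log(1/\delta)\le1/\delta\le n\delta$, and counting the runs bounds $\log|\Lambda|$.

At level $j$, a block fails to produce a point with $L\le C_12^{-j}$ with probability at most $1/8+e^{-3}\le1/4$. This follows from Lemma~\ref{lem:run} and $\kappa(2^{-j})\le\kappa(\delta)$. The blocks of one level are independent, so $\PP(\min_\Lambda L>C_12^{-j})\le4^{j-J-1}$. Since $L\le C_1$,
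\[
\E\min_\Lambda L\le C_1\delta+\sum_{j=1}^JC_12^{1-j}4^{j-J-1}\le2C_1\delta .\qedhere
\]
\end{proof}

\subsection{The smooth case}
\begin{theorem}\label{thm:smooth}
Suppose Assumptions~\ref{as:l} and~\ref{as:f} hold and $l$ is $S$-semiconvex, for instance because $l'$ is $S$-Lipschitz. In every dimension $d$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\,\SR(\hat\theta)-\min_{\theta\in\Theta}\SR(\theta)\le\frac{C}{\sqrt n},
\]
where $C$ depends only on $b$ and $S$.
\end{theorem}
\begin{proof}
Since $k\omega(1/k)\le S/2$, we have $\delta\le4r(n)\le C/\sqrt n$. By Lemma~\ref{lem:list}, $\E\min_\Lambda L\le C/\sqrt n$ and we may take $K\le C\sqrt n$. The list is independent of the second sample. Conditionally on it, Proposition~\ref{prop:smooth} gives $\cR(\Lambda)\le C/\sqrt n$. The claim follows from Lemma~\ref{lem:saa} and \eqref{eq:L}.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
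A non-convex loss rewards certain mean-zero fluctuations. We use this reward to force good decisions towards the boundary of the ball, where exponentially many directions compete.

Fix an integer $k$ with $400\le k\le d$, and $v\in(0,1/k]$ such that
\[
\chi\triangleq\omega(v)-\omega(0.9v)>0 .
\]
By concavity, $\chi\le0.1\,\omega(v)\le1/400$. The instances depend only on the first $k$ coordinates, so we work in the unit ball of $\R^k$. Let $\cW$ be the code from Lemma~\ref{lem:code}. Distinct $w,w'\in\cW$ satisfy $\|w+w'\|<1.6$. Hence the caps $\{\theta\in\Theta:\ip w\theta>0.8\}$ are disjoint.

Choose a pair $(X,Y)$ that is admissible for $\omega(v)$ and has $\E\Gamma(X,Y)\ge\omega(v)-\chi/2$. Let $\sigma$ be an independent random sign. Let $(X',Y')$ be distributed as $(X,Y)$ with probability $b/4$, and equal $(x_1,0)$ otherwise. We choose $x_1$ so that $\E\,l(X'+\sigma Y')=0$. Then $|l(x_1)|\le2b/3$, so $|x_1|\le2/3$. Let $I$ be uniform on $\{1,\dots,k\}$, and define
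\begin{equation}\label{eq:hard}
f(\theta,\xi)=X'+\sigma Y'\sqrt k\,\theta_I+\tfrac14\,\mathrm{dist}\big(\theta,\mathrm{conv}(\cW\cup\{0\})\big)^2+\sum_{w\in\cW}\eta_w\big((\ip w\theta-0.8)^+\big)^2 .
\end{equation}
The $\eta_w$ are Bernoulli variables with mean $\pi$, except that $\eta_{w_*}$ has mean $\pi-\gamma$ for one hidden $w_*\in\cW$. The variables $(X',Y')$, $\sigma$, $I$ and $\eta_w$, $w\in\cW$, are independent.

The last two terms in \eqref{eq:hard} are convex. Their total gradient vanishes at $0$ and has norm at most $0.5+0.4$ on $\Theta$. Together with $\E X'^2\le1$ and $k\E Y'^2\le1$, this verifies Assumption~\ref{as:f}. The gradient of $f$ is even $3$-Lipschitz on $\Theta$, so the lower bounds also apply to smooth gains.

\begin{lemma}\label{lem:gap}
Suppose $0<\gamma\le\pi\le1$ and $\pi-\gamma\le b^2\chi$. Every $\theta\in\Theta$ with $\ip{w_*}\theta\le0.85$ satisfies $\SR(\theta)-t_*\ge c\min\{\gamma,\chi\}$.
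\end{lemma}
\begin{proof}
Let $f_0(\theta)=X'+\sigma Y'\sqrt k\,\theta_I$. Then $\rho(f_0(w))=0$ for $w\in\cW$. By \eqref{eq:rho},
\[
t_*\le\SR(w_*)\le0.04(\pi-\gamma)/b\le b\chi/25 .
\]
Since $\E(Y\sqrt k\,\theta_I)^2\le v\|\theta\|^2$, we also have
\[
\E\,l(f_0(\theta))=\tfrac b4\big[\E\Gamma(X,Y)-\E\Gamma(X,Y\sqrt k\,\theta_I)\big]\ge\tfrac b4\big[\omega(v)-\chi/2-\omega(v\|\theta\|^2)\big].
\]
There are three cases.

If $\|\theta\|^2\le0.9$, the last display and $f\ge f_0$ give $\E\,l(f(\theta))\ge b\chi/8$. By \eqref{eq:root}, $\SR(\theta)\ge b\chi/8$.

If $\|\theta\|^2>0.9$ and $\ip w\theta\le0.85$ for all $w\in\cW$, the distance in \eqref{eq:hard} is at least $0.05$. Then $\E\,l(f(\theta))\ge b/1600-b\chi/8\ge b\chi/8$, and again $\SR(\theta)\ge b\chi/8$.

Otherwise $\ip w\theta>0.85$ for some $w\ne w_*$. Let $\theta'$ be the image of $\theta$ under the coordinate sign change that sends $w$ to $w_*$. This sign change preserves $\cW$ and the law of $f_0(\theta)$. Thus the laws of $f(\theta)$ and $f(\theta')$ differ only through the independent terms $\alpha\eta_w$ and $\alpha\eta_{w_*}$, where $\alpha=(\ip w\theta-0.8)^2\ge1/400$. A monotone coupling and \eqref{eq:rho} give $\SR(\theta)-\SR(\theta')\ge b\gamma/400$.
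\end{proof}

\begin{proposition}\label{prop:lower}
Let $\chi_k=\sup_{0<v\le1/k}[\omega(v)-\omega(0.9v)]$. For every integer $k$ with $400\le k\le d$,
\[
\MM(n,d)\ge c\min\big\{\chi_k,\sqrt{k\chi_k/n}\big\}.
\]
\end{proposition}
\begin{proof}
There is nothing to prove if $\chi_k=0$. Otherwise use \eqref{eq:hard} with $\pi=b^2\chi$ and $\gamma=\min\{\pi,\sqrt{k\pi/n}/16\}$, and draw $w_*$ uniformly. Compare the law of the $n$ samples with the law in which every $\eta_w$ has mean $\pi$. The relative entropy is at most $n\gamma^2/(\pi(1-\pi))\le k/128$. Since $\log|\cW|\ge k/32$, Fano's inequality bounds the probability of identifying $w_*$ by $1/4+32\log2/k<1/2$. An output with $\ip{w_*}{\hat\theta}>0.85$ identifies $w_*$, because the caps are disjoint. Apply Lemma~\ref{lem:gap} and take the supremum over $v$.
\end{proof}

\subsection{The general case}
\begin{theorem}\label{thm:general}
Let $l$ be any non-convex loss function satisfying Assumption~\ref{as:l}. For all $n\ge2$ and $d\ge400$,
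\[
c_l\,\frac{r(n,d)}{\log n}\le\MM(n,d)\le C\,r(n,d)\log n .
\]
The logarithms are absent in the following cases.
\begin{enumerate}
\item If $l$ is semiconvex, then $\MM(n,d)\asymp n^{-1/2}$.
\item If $\omega(v)\asymp v^p$ on $(0,1]$ with $\frac12\le p<1$, and $d\ge\max\{n,400\}$, then $\MM(n,d)\asymp n^{-p/(1+p)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Using two samples is harmless, because $r(\lfloor n/2\rfloor,d)\le2r(n,d)$. For Algorithm~\ref{alg:main}, Lemma~\ref{lem:list} allows a power of two $K\ge\log|\Lambda|$ with $n\delta\le K\le Cn\delta$. Then $\omega(1/K)\le\delta$, so $W_K\le Cn\delta^2\log n$. Lemma~\ref{lem:saa} and Proposition~\ref{prop:general} give expected excess risk at most $Cr(n)\sqrt{\log n}$. If $d>n\omega(1/d)$, then $r(n,d)=r(n)$, and we are done.

If $d\le n\omega(1/d)$, we instead minimize $\SR_n$ over all of $\Theta$. In this regime, $d\le n$ and
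\[
d/n\le\sqrt{d\,\omega(1/d)/n}\le r(n,d).
\]
Let $\Lambda$ be a $1/n$-net of $\Theta$ with at most $(3n)^d$ points. Since $h$ and $L$ are Lipschitz, $\cR(\Theta)\le\cR(\Lambda)+2/n$. We may take $d\le K\le Cd\log n$, and then $W_K\le C(1+d\,\omega(1/d))\log^2n$. Lemma~\ref{lem:saa} and Proposition~\ref{prop:general} give the bound $Cr(n,d)\log n$.

The upper bound in case 1 is Theorem~\ref{thm:smooth}. In case 2, $\delta\asymp n^{-p/(1+p)}$ and the sum defining $W_K$ is geometric. Thus $W_K\asymp K^{1-p}\asymp n\delta^2$, and Algorithm~\ref{alg:main} has expected excess risk at most $C_l\delta$.

\emph{Lower bounds.} Telescoping gives, for every integer $j\ge1$,
\begin{equation}\label{eq:telescope}
\omega(1/k)\le j\chi_k+\omega(0.9^j/k).
\end{equation}
Since $l$ is not convex, this shows $\chi_{400}>0$. Proposition~\ref{prop:lower} then gives $\MM(n,d)\ge c_l/\sqrt n$. This completes case 1. It also covers every $k$ in \eqref{eq:rate} with $k<400$ or $\omega(1/k)<n^{-1/2}$.

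For any other $k$, apply \eqref{eq:telescope} to $\lfloor k\rfloor$ with $j=\lceil10\log n\rceil$. Its last term is at most $n^{-1/2}/2$, so $\chi_{\lfloor k\rfloor}\ge\omega(1/k)/(2j)$. Proposition~\ref{prop:lower} gives the general lower bound.

Finally, if $\omega(v)\asymp v^p$, a constant $j$ in \eqref{eq:telescope} gives $\chi_k\ge c_lk^{-p}$. Taking $k=\max\{400,\lceil n^{1/(1+p)}\rceil\}$ completes case 2.
\end{proof}

For a modulus of power type, $r(n,d)\asymp\min\{d^{(1-p)/2}n^{-1/2},\,n^{-p/(1+p)}\}$. For example, up to logarithms, the minimax risk for a concave kink grows as $d^{1/4}/\sqrt n$ until $d$ reaches $n^{2/3}$, and stays at $n^{-1/3}$ thereafter.

\subsection{UBSR minimization in the online setting}
An \emph{evaluation} returns $f(\theta,\xi_i)$ and $\nabla f(\theta,\xi_i)$ for a chosen $\theta\in\Theta$ and a chosen index $i$. In the online setting each index is used once, so a lower bound on evaluations is also a lower bound on samples.

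\begin{proposition}\label{prop:online}
Suppose $\omega(v)\asymp v^p$ on $(0,1]$ with $\frac12\le p\le1$. Let $\epsilon$ be sufficiently small and $d\ge\epsilon^{-1/p}$. Any algorithm that accesses the instance only through $N$ evaluations, and has expected excess risk at most $\epsilon$ on every instance, needs $N\ge\exp(c_l\epsilon^{-1/p})$. Algorithm~\ref{alg:main} attains this accuracy with at most $\exp(C_l\epsilon^{-1/p})$ evaluations.
\end{proposition}
\begin{proof}
Use \eqref{eq:hard} with $\pi=\gamma=1$, $\chi\ge c_lk^{-p}$, and $w_*$ uniform. Fix all other randomness and run the algorithm on the function with $\eta_w=1$ for every $w$. Its queries and its output meet at most $N+1$ caps. If the cap of $w_*$ is not among them, the run on the true instance is identical. When $N+1\le e^{k/32}/2$, Lemma~\ref{lem:gap} therefore gives expected excess risk at least $c_lk^{-p}$. Taking $k$ to be a small multiple of $\epsilon^{-1/p}$ proves the lower bound.

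For the upper bound, take $n\asymp\epsilon^{-1-1/p}$, so that $\delta\asymp\epsilon$. The proofs of Theorems~\ref{thm:smooth} and~\ref{thm:general} give the accuracy. The algorithm makes at most $2n|\Lambda|$ evaluations, and $\log|\Lambda|\le C\kappa(\delta)\le C_l\epsilon^{-1/p}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For concave gains, the number of samples needed to minimize UBSR globally is governed by the modulus of non-convexity of the loss function. A smooth loss has the risk-neutral rate $n^{-1/2}$ in every dimension, whether or not it is convex. Rougher losses have slower rates, down to $n^{-1/3}$. For the non-convex losses in Table~\ref{tab:rates}, these rates require the reuse of samples.

Two questions remain open. We do not know the exact logarithmic factors for an arbitrary modulus, or for non-smooth losses in intermediate dimensions. Also, Assumption~\ref{as:l} excludes losses with jumps or vanishing slopes, such as the one that defines VaR itself.

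\appendix
\section{Minor technical results}
We use the contraction inequality in the following form \cite{MZ}. For $1$-Lipschitz functions $\phi_i$, independent random signs $\sigma_i$, and bounded real functions $A,x_i$ of $\theta$,
\begin{equation}\label{eq:contraction}
\E\sup_\theta\Big[A(\theta)+\sum_i\sigma_i\phi_i(x_i(\theta))\Big]\le\E\sup_\theta\Big[A(\theta)+\sum_i\sigma_ix_i(\theta)\Big].
\end{equation}
We also use a standard consequence of the data processing inequality. For every event $E$,
\begin{equation}\label{eq:dpi}
\Q(E)\log\frac1{\PP(E)}\le\KL(\Q\,\|\,\PP)+\log2 .
\end{equation}
Fano's inequality, as used in Proposition~\ref{prop:lower}, is the case where $E$ is correct identification and the data are independent of $w_*$ under $\PP$.

The next lemma is a Bernstein form of the selection bias bound of \cite{RZ}.

\begin{lemma}\label{lem:entropy}
Let $(u_y)$ be a finite family of functions bounded by $1$ in absolute value, and put $v_y=\E u_y(\xi)^2$. For every random index $Y$, which may depend on the samples and signs, and every $\beta\in(0,1]$,
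\[
\E R_nu_Y\le\frac{H(Y)}{n\beta}+\beta\,\E v_Y .
\]
\end{lemma}
\begin{proof}
Let $\pi_y=\PP(Y=y)$ and $Z_y=\exp(n\beta R_nu_y-n\beta^2v_y)$. Since $\cosh x\le1+x^2$ for $|x|\le1$, we have $\E Z_y\le1$. By Jensen's inequality,
\[
\E\log(\pi_YZ_Y)\le\log\E\sum_y\pi_yZ_y\le0 .
\]
Rearranging gives the claim.
\end{proof}

The last lemma is the Gilbert--Varshamov bound for linear codes.

\begin{lemma}\label{lem:code}
There is $\cW\subseteq\{\pm1/\sqrt k\}^k$ with $|\cW|\ge e^{k/32}$ such that $\sqrt k\,\cW$ is a group under coordinatewise multiplication and $\ip w{w'}\le1/4$ for distinct $w,w'\in\cW$.
\end{lemma}
\begin{proof}
Let $A$ be the set of sign vectors whose coordinate mean exceeds $1/4$. By Hoeffding's inequality, $|A|\le2^ke^{-k/32}$. Take a maximal subgroup of $\{\pm1\}^k$ among those that meet $A$ only in the identity. Every coset meets $A$, since otherwise the union of that coset with the subgroup would be a larger such subgroup. Hence there are at most $|A|$ cosets, and the subgroup has at least $e^{k/32}$ elements. Divide its elements by $\sqrt k$.
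\end{proof}

\begin{thebibliography}{99}
\bibitem{AAV} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem{CLY} D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{DW} J. Dunkel and S. Weber. Stochastic root finding and efficient estimation of convex risk measures. \emph{Oper. Res.}, 58, 2010.
\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 68, 2022.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Relat. Fields}, 176, 2020.
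\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{FS} H. F\"ollmer and A. Schied. Convex measures of risk and trading constraints. \emph{Finance Stoch.}, 6, 2002.
\bibitem{FSS} D. J. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059, 2018.
\bibitem{GPB} S. Gupte, Prashanth L. A. and S. P. Bhat. Gradient-based stochastic optimization of utility-based shortfall risk. arXiv:2506.01101, 2025.
\bibitem{GPB2} S. Gupte, Prashanth L. A. and S. P. Bhat. Optimized certainty equivalent risk minimization using samples: algorithms, convergence rates, and applications. arXiv:2608.07113, 2026.
\bibitem{Hegde} V. Hegde, A. S. Menon, Prashanth L. A. and K. Jagannathan. Online estimation and optimization of utility-based shortfall risk. \emph{Math. Oper. Res.}, 2024.
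\bibitem{HZ} Z. Hu and D. Zhang. Utility-based shortfall risk: efficient computations via Monte Carlo. \emph{Naval Res. Logist.}, 65, 2018.
\bibitem{Levy} D. Levy, Y. Carmon, J. C. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for non-convex losses. arXiv:1607.06534, 2016.
\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4, 2003.
\bibitem{NN} C. T. Ng and K. Nikodem. On approximately convex functions. \emph{Proc. Amer. Math. Soc.}, 118, 1993.
\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
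\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{Talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Weber} S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. \emph{Math. Finance}, 16, 2006.
\bibitem{ZLWJ} Y. Zhang, J. D. Lee, M. J. Wainwright and M. I. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
\end{thebibliography}

\end{document}
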